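# Predictive Regression Tests at the Least Squares Rate under Endogenous Serial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct tests for predictive regressions that have chi-square null limits when stationary, nearly stationary and nearly integrated predictors appear together, possibly with drifts. The errors may be serially correlated, conditionally heteroskedastic and correlated with past shocks to the persistent predictors. Each predictor is instrumented by its own past, at a lag scaled to its estimated persistence. If the covariances between errors and past shocks have tail sums of order $\ell^{-s}$, every root $1-c/n^{\alpha}$ with $1/(1+2s)<\alpha\le1$ is covered. Geometric decay therefore permits every $\alpha\in(0,1]$. The test of no predictability detects slopes at the least squares rate $n^{-(1+\alpha)/2}$, improving on Pitarakis (2025) by a factor $n^{1/4}$. General linear restrictions are tested at the same rate, apart from an arbitrarily slowly growing factor when $\alpha=1$. The threshold is sharp: with one predictor, the minimax detection boundary is $\max\{n^{-(1+\alpha)/2},n^{-\alpha(1+s)}\}$.

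## 1. Introduction

Two features of economic data make predictability hard to assess. Predictors revert to their means slowly and at unknown speeds. Regression errors are often correlated both with their own past and with past shocks to the predictors. We call the second feature *endogenous serial correlation*. For a predictor with root $1-c/n^\alpha$, $0<\alpha<1$, it gives least squares a bias of order $n^{-\alpha}$, while the standard error is only of order $n^{-(1+\alpha)/2}$ (Magdalinos and Phillips, 2009). How much persistence is needed before a test can be immune to this bias and still detect slopes as small as the standard error? This paper determines the answer and gives tests that achieve it.

Our starting point is Pitarakis (2025), who reweights squared least squares residuals by Bernoulli variables. His statistics have standard null limits for any mixture of persistence classes, and they have local power against slopes of order $n^{-(1+2\alpha)/4}$. This is $n^{1/4}$ times the least squares rate. His theory also assumes that the normalized least squares score is bounded in probability. Endogenous serial correlation typically violates that assumption when $\alpha<1$. We show that a first order moving average error can drive the null rejection probability to one when $\alpha<1/2$.

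The leading alternative is the IVX method of Phillips and Magdalinos (2009), which is the closest earlier work on the errors considered here. Their bias-corrected Wald test allows linear process errors with 1-summable coefficients and requires $\alpha>1/3$. Its rate is $n^{-(1+\min(\alpha,\alpha_z))/2}$, where $\alpha_z<1$ is the exponent of the instrument. Yang, Long, Peng and Cai (2020) treat a parametric autoregressive error. Kostakis, Magdalinos and Stamatogiannis (2015), Holberg and Ditlevsen (2023), Magdalinos and Petrova (2025) and Kasparis (2026) cover wide classes of predictors with martingale difference regression errors. For such errors, Breitung and Demetrescu (2015) reach the rate $1/n$ under near integration by using deterministic instruments.

We obtain three results.

1. Our statistics have chi-square null limits for mixed persistence, drifts and nonlinear error dynamics, provided each nearly stationary predictor has $\alpha>1/(1+2s)$. Here $s$ measures the decay of the covariances between the error and past shocks. The value $s=1$ gives the known threshold $1/3$, and faster decay gives lower thresholds, down to zero. Neither $\alpha$ nor $s$ is needed to compute the tests.
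2. The test of no predictability is consistent whenever the slopes are a diverging multiple of the least squares rate, in all three persistence classes. For $\alpha<1$, the test of a general restriction loses no local power to the classical Wald test under the classical error assumptions.
3. No test that is valid over the class of errors with decay $s$ can have this power when $\alpha\le1/(1+2s)$. We determine the optimal detection rate on both sides of the threshold.

To our knowledge, both the coverage of $\alpha\le1/3$ without a parametric error model and the detection boundary are new.

Several ingredients are borrowed. Lagged instruments appear in Hall (1989), and instruments at a diverging lag in Harris, McCabe and Leybourne (2002). What we add is a separate data-driven lag for each predictor, just below its own mean reversion time. The variance estimator uses subseries, as in Carlstein (1986). Masking a bounded, nonpivotal term by external randomness follows Corradi and Swanson (2006) and Pitarakis (2025). The use of cosine averages follows Müller and Watson (2013). The moment bounds use the methods of Wu (2005) and Liu and Wu (2010), and the lower bound is a near observational equivalence argument in the spirit of Faust (1996).

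Section 2 presents the model and the statistics. Sections 3 and 4 give their null limits and local power. Section 5 establishes sharpness and discusses tuning, and Section 6 concludes. All proofs are in the Appendix.

## 2. Modelling Environment and Test Statistics

### 2.1. Modelling Environment

We observe $y_1,\dots,y_n$ and $x_0,\dots,x_n\in\mathbb R^p$ from

$$y_t=\mu+\beta^\top x_{t-1}+u_t,\tag{1}$$

$$x_{it}=\varphi_i+\rho_ix_{i,t-1}+v_{it},\qquad \rho_i=1-c_i/h_i,\qquad h_i=n^{\alpha_i}.\tag{2}$$

The quantities $p$, $\varphi_i$, $c_i>0$ and $\alpha_i\in[0,1]$ are fixed. The initial value is nonrandom with $|x_0|=O(n)$. The coefficients $\mu$ and $\beta$ may depend on $n$. As in Pitarakis (2025), there are three classes of predictors:

- $i\in\mathcal C_1$ (stationary) if $\alpha_i=0$ and $c_i<2$;
- $i\in\mathcal C_2$ (nearly stationary) if $0<\alpha_i<1$;
- $i\in\mathcal C_3$ (nearly integrated) if $\alpha_i=1$.

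Class membership is unknown. For notational purposes we order the predictors by class and put $F=\mathcal C_1\cup\mathcal C_2$ and $S=\mathcal C_3$. Write

$$K=\operatorname{diag}\big(\sqrt{nh_1},\dots,\sqrt{nh_p}\big),\qquad \xi_{it}=\sum_{k\ge0}\rho_i^kv_{i,t-k}.$$

Thus $K^{-1}$ gives the least squares rates, and $\xi_{it}$ is the stationary part of $x_{it}$. The hypothesis is $H_0:R\beta=0$, for a fixed $r\times p$ matrix $R$ of rank $r$.

### 2.2. Test Statistics

Predictor $i$ remembers its past for about $h_i$ periods. Lagging it by a small fraction of $h_i$ therefore costs almost no signal. It does remove the recent shocks, and these are the ones correlated with $u_t$.

Choose an integer $G=G_n\to\infty$ and a number $\kappa_n\to\infty$, both $n^{o(1)}$. Put $B=\lfloor n/(G+1)\rfloor$ and $N=GB$. Let $\mathcal I$ be the last $N$ dates, divided into consecutive blocks $\mathcal I_1,\dots,\mathcal I_G$ of length $B$. With sample means taken over $\mathcal I$, define

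$$\hat h_i=\min\left\{n,\ \frac{\sum_{t\in\mathcal I}(x_{i,t-1}-\bar x_i)^2}{\sum_{t\in\mathcal I}(x_{it}-x_{i,t-1})^2}\right\},\qquad
\hat\ell_i=\max\Big\{\ell\in\{0,1,2,4,8,\dots\}:\ \ell\le\frac{\hat h_i}{G+1}\Big\}.\tag{3}$$

Since $\hat\ell_i\le B\le n-N$, all the lags needed below are observed.

Let $X$ and $Z$ be the $N\times p$ matrices whose $i$th columns are the demeaned versions of $(x_{i,t-1})_{t\in\mathcal I}$ and $(x_{i,t-1-\hat\ell_i})_{t\in\mathcal I}$. Denote their rows by $X_t^\top$ and $Z_t^\top$, and let $y=(y_t)_{t\in\mathcal I}$. Set

$$\hat\beta=(Z^\top X)^{-1}Z^\top y,\qquad \hat u_t=y_t-\bar y-X_t^\top\hat\beta,$$

$$\hat\Gamma=(Z^\top X)^{-1}\sum_{j=1}^G\Big(\sum_{t\in\mathcal I_j}Z_t\hat u_t\Big)\Big(\sum_{t\in\mathcal I_j}Z_t\hat u_t\Big)^{\!\top}(X^\top Z)^{-1}.\tag{4}$$

Under our assumptions, the only part of $\hat\beta-\beta$ that need not be asymptotically normal is of order $1/n$. A perturbation just larger than this is enough to mask it. Let $b_{it}$ be i.i.d. Bernoulli$(1/2)$ variables independent of the data, and put

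$$\zeta_i=n^{-1/2}\sum_{t=1}^n(2b_{it}-1),\qquad\tau_n=\kappa_n/n,\qquad\tilde\beta=\hat\beta+\tau_n\zeta.$$

The statistic for a general restriction is

$$\mathcal T_n=(R\tilde\beta)^\top\big\{R(\hat\Gamma+\tau_n^2I_p)R^\top\big\}^{-1}R\tilde\beta.\tag{5}$$

For the global null $\beta=0$, neither randomization nor $\kappa_n$ is needed. Let $\hat F=\{i:\hat h_i\le n/G\}$ and $\phi_{kj}=\sqrt2\cos\{\pi k(j-\tfrac12)/G\}$, and put

$$\tilde y_k=N^{-1/2}\sum_{j=1}^G\phi_{kj}\sum_{t\in\mathcal I_j}y_t,\qquad\hat\omega^2=N^{-1}\sum_{j=1}^G\Big(\sum_{t\in\mathcal I_j}\hat u_t\Big)^2.$$

The second statistic uses one cosine average for each predictor classified as nearly integrated:

$$\mathcal T_n^0=\hat\beta_{\hat F}^\top(\hat\Gamma_{\hat F\hat F})^{-1}\hat\beta_{\hat F}+\hat\omega^{-2}\sum_{k=1}^{p-\#\hat F}\tilde y_k^2.\tag{6}$$

A statistic is set to zero if an inverse fails to exist. The proofs show that the probability of this tends to zero.

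## 3. Null Asymptotics

Let $w_t=(u_t,v_t^\top)^\top$ be a time-invariant measurable function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$, where the $\varepsilon_t$ are i.i.d. Suppose that $Ew_t=0$ and $w_t\in L^q$ for some $q>4$. Following Wu (2005), let $\theta_k$ be the $L^q$ distance between $w_k$ and the variable obtained from it on replacing $\varepsilon_0$ by an independent copy. Fix $\Lambda<\infty$, $s>0$ and a sequence of finite numbers $\Theta_m\downarrow0$.

**Assumptions D (dependence).**

**(D1)** $\sum_{k\ge m}\theta_k\le\Theta_m$ for all $m\ge0$.

**(D2)** The long-run variances of $u_t$ and $v_t$ satisfy $\omega_u^2\ge\Lambda^{-1}$ and $\Omega_v\succeq\Lambda^{-1}I$.

**(D3)** If $\mathcal C_1$ is nonempty, the vector $(\xi_{i,t-1}u_t)_{i\in\mathcal C_1}$ has mean zero and long-run variance $\Psi_1\succeq\Lambda^{-1}I$.

**Assumptions E (endogeneity).**

**(E1)** $\sum_{k>\ell}|E\,u_tv_{i,t-k}|\le\Lambda\ell^{-s}$ for all $\ell\ge1$ and $i\notin\mathcal C_1$.

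**(E2)** $\alpha_i>1/(1+2s)$ for all $i\in\mathcal C_2$.

The law of the errors may change with $n$, provided $q$, $s$, $\Lambda$ and $(\Theta_m)$ do not. All our limits are therefore uniform over error laws.

Condition D1 is a short memory condition. Condition D3 gives the slopes of stationary predictors their usual meaning; no orthogonality is imposed on the other predictors. By Lemma 1 in the Appendix, $\Theta_m=O(m^{-s})$ implies E1 for a suitable $\Lambda$.

Stable ARMA processes with i.i.d. innovations have geometrically decaying $\theta_k$. So do those with GARCH innovations satisfying the usual $q$th moment condition. For these processes E1 holds for every $s$, and E2 excludes no $\alpha_i$. The same is true whenever $u_t$ is uncorrelated with past values of $v_t$.

**Proposition 1.** *Suppose D1–D3 and E1–E2 hold.*

*(a) If $R\beta=0$, then $\mathcal T_n\xrightarrow{d}\chi^2(r)$.*

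*(b) If $\beta=0$, then $\mathcal T_n^0\xrightarrow{d}\chi^2(p)$.*

**Remark 1.** Our conditions are primitive, while those of Pitarakis (2025) are partly high level, and neither set contains the other. The role of his high-level conditions is to make the classical statistic $\mathrm{Wald}_n$ bounded in probability under the null. Given only that property, $(\zeta_1+\mathrm{Wald}_n^{1/2}/\kappa_n)^2$ has a $\chi^2(1)$ null limit and diverges whenever $\mathrm{Wald}_n/\kappa_n^2$ does. So randomization alone reduces the loss $n^{1/4}$ to $\kappa_n$ in his setting. It does not give the exact least squares rate, and it does not remove the bias.

## 4. Local Power

Define

$$\Sigma_n=\Big[\frac{E\,\xi_{it}\xi_{kt}}{\sqrt{h_ih_k}}\Big]_{i,k\in F},\qquad\Psi_n=\operatorname{diag}\big(\Psi_1,\ \omega_u^2\Sigma_{n,22}\big),\qquad W_n=\Sigma_n^{-1}\Psi_n\Sigma_n^{-1},$$

where $\Sigma_{n,22}$ is the $\mathcal C_2$ block of $\Sigma_n$. The Appendix shows that the eigenvalues of these matrices stay away from zero and infinity. Put

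$$\Gamma_n=\operatorname{diag}\big(K_F^{-1}W_nK_F^{-1},\ \tau_n^2I_{\#S}\big),\qquad\lambda_n=(R\beta)^\top(R\Gamma_nR^\top)^{-1}R\beta.$$

**Proposition 2.** *Suppose D1–D3 and E1–E2 hold. If $\lambda_n\to\lambda<\infty$, then $\mathcal T_n$ converges in distribution to a noncentral $\chi^2(r)$ variable with noncentrality $\lambda$. If $\lambda_n\to\infty$, then $\mathcal T_n\to\infty$ in probability.*

For one nearly stationary predictor and a fixed error law, $\Sigma_n\to\Omega_v/(2c)$. The alternative $\beta=\delta n^{-(1+\alpha)/2}$ then gives

$$\lambda=\frac{\delta^2\,\Omega_v}{2c\,\omega_u^2}.\tag{7}$$

The dependence between $u_t$ and $v_t$ does not enter (7). For one nearly integrated predictor, $\beta=\delta\kappa_n/n$ gives $\lambda=\delta^2$.

**Remark 2.** If $u_t$ is a conditionally homoskedastic martingale difference with respect to the $\varepsilon_t$, then $W_n=\omega_u^2\Sigma_n^{-1}+o(1)$. This is the least squares covariance for the regressors $\xi_{i,t-1}$, $i\in F$. The lags therefore cost no first order efficiency. We make no claim to exploit any extra signal supplied by drifts or large initial values.

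For the global null, the factor $\kappa_n$ disappears.

**Proposition 3.** *(a) Under D1–D3 and E1–E2, $|K\beta|\to\infty$ implies $\mathcal T_n^0\to\infty$ in probability.*

*(b) Let the $w_t$ be i.i.d. $N(0,I_{p+1})$ and let $\varphi=x_0=0$. If $|K\beta|$ is bounded, then any test whose power at $\beta$ tends to one also rejects at $\beta=0$ with probability tending to one.*

The local alternatives of Pitarakis (2025) are $\beta=n^{1/4}K^{-1}\delta$ with $\delta\ne0$. As tests of $\beta=0$, both of our statistics reject these with probability tending to one.

## 5. Sharpness and Tuning Parameters

Sections 5.1 and 5.2 take $p=1$, $\alpha\in(0,1]$ and $\mu=\varphi=x_0=0$.

### 5.1. How little persistence can be tolerated?

Let $P_0$ be the law under which the $w_t$ are i.i.d. $N(0,I_2)$. Let $\mathcal P_s$ be the class of error laws satisfying D1 with $\Theta_m=\Lambda(1+m)^{-s}$, together with D2 and E1. We take $\Lambda$ large enough that $P_0$ satisfies these conditions with $\Lambda/2$. Define

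$$\beta_n^\star=\max\big\{n^{-(1+\alpha)/2},\ n^{-\alpha(1+s)}\big\}.\tag{8}$$

The second term attains the maximum exactly when $\alpha\le1/(1+2s)$.

**Proposition 4.** *(a) There are $a_0>0$ and $C<\infty$ such that, for $0<a\le a_0$ and any sequence of possibly randomized tests with rejection probabilities $\pi_n(\beta,P)$,*

$$\limsup_{n\to\infty}\Big\{\sup_{|\beta|\le a\beta_n^\star}\pi_n(\beta,P_0)-\sup_{P\in\mathcal P_s}\pi_n(0,P)\Big\}\le Ca.$$

*If $\alpha\le1/(1+2s)$, the right-hand side can be replaced by zero.*

*(b) Uniformly over $\beta$ and $\mathcal P_s$, we have $\hat\beta-\beta=O_p(G^s\beta_n^\star)$. Given any $L_n\to\infty$, choose $G$ with $G^s=o(L_n)$. The test that rejects when $|\hat\beta|>L_n\beta_n^\star/2$ then has size tending to zero and power tending to one, uniformly over $\mathcal P_s$ and $|\beta|\ge L_n\beta_n^\star$.*

Thus (8) is the minimax detection boundary, and E2 cannot be weakened in Propositions 1 and 2 taken together. Below the threshold, a test that is valid over $\mathcal P_s$ has only trivial power at the least squares rate, even when the true errors are i.i.d. Gaussian. In particular, $1/3$ is the exact threshold for the class $\mathcal P_1$. The estimator in part (b) uses neither $\alpha$ nor $s$, although the cutoff of that test does.

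### 5.2. Why not least squares residuals?

The basic statistic of Pitarakis (2025) is $\mathcal S_n=n\bar d^{\,2}/s_d^2$. Here $\bar d$ and $s_d^2$ are the mean and variance, over $t=1,\dots,n$, of

$$d_t=\varpi_t(\hat u_{0t}^2-\hat\sigma^2)-(\hat u_{1t}^2-\hat\sigma^2),\qquad\varpi_t=\frac12\Big(\frac{b_t}{\bar b}+\frac{1-b_t}{1-\bar b}\Big).$$

The $\hat u_{0t}$ and $\hat u_{1t}$ are restricted and unrestricted least squares residuals, and $\hat\sigma^2=n^{-1}\sum\hat u_{1t}^2$. The $b_t$ are external i.i.d. Bernoulli$(p_0)$ variables with $p_0\notin\{0,\frac12,1\}$. His statistic $\mathcal S_M$ is the sum of $\mathcal S_n$ over $M$ independent Bernoulli sequences, and it is referred to $\chi^2(M)$.

**Proposition 5.** *Let $(e_t,v_t)$ be i.i.d. $N(0,I_2)$, let $u_t=e_t+v_t+v_{t-1}$, and let $\beta=0$. If $0<\alpha<1/2$, then $\mathcal S_M\to\infty$ in probability for each fixed $M$.*

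This does not contradict his Proposition 1, because his score condition fails in this example for every $\alpha<1$. Our Proposition 1 applies to the example for every $\alpha\in(0,1]$.

### 5.3. Setting $G$ and $\kappa_n$

Neither sequence enters the null limits, and $G$ does not enter the local power. The sequence $\kappa_n$ affects power only through nearly integrated predictors, and it may diverge arbitrarily slowly. For instance, $G=\lceil\log n\rceil$ and $\kappa_n=\log\log n$ are admissible. These are asymptotic statements; we have not studied finite sample choices.

## 6. Conclusions

Instrumenting each predictor at a lag just below its mean reversion time removes the effect of endogenous serial correlation, with no model for the errors and no estimate of the bias. This gives chi-square inference at the least squares rate down to the threshold $\alpha=1/(1+2s)$, and no uniformly valid test can go further.

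Two limitations remain. For general restrictions, our test is randomized and loses the factor $\kappa_n$ in nearly integrated directions, and we do not claim that this loss is necessary. Our limits are also uniform over error laws but, like those of Pitarakis (2025), pointwise in $(\alpha_i,c_i)$.

## Appendix: Proofs

Throughout, $n$ is large and $C$ denotes constants that depend only on the fixed quantities in the model and the assumptions. We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for the norms of arrays, and $\|\cdot\|_\gamma$ for the $L^\gamma$ norm. Put $\langle U\rangle=U-EU$. For a filter $f$, put $(fa)_t=\sum_{k\ge0}f_ka_{t-k}$. Blocks belonging to an empty class are deleted.

### Preliminary lemmas

For a centred scalar process $a_t$ of the form described in Section 3, let $\theta_k(a)$ be its dependence coefficients, taken as zero for $k<0$. Let $\Theta(a)=\sum_k\theta_k(a)$.

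**Lemma 1.** *For two such processes and absolutely summable nonrandom arrays $d$,*

$$\Big\|\sum_td_ta_t\Big\|_q\le C\Theta(a)|d|_2,\qquad\Big\|\sum_{t,t'}d_{tt'}\langle a_tb_{t'}\rangle\Big\|_{q/2}\le C\Theta(a)\Theta(b)|d|_2.\tag{9}$$

*Moreover, $|Ea_tb_{t-k}|\le\sum_{j\ge0}\theta_{j+k}(a)\theta_j(b)$ for $k\ge0$. In this last bound the coefficients may be taken in $L^2$.*

*Proof.* Let $\mathcal F_k=\sigma(\varepsilon_j:j\le k)$. For a function $U$ of the innovations, let $U^{(k)}$ be obtained by replacing $\varepsilon_k$ with an independent copy. Then $\langle U\rangle$ is the sum of the martingale differences

$$E(U\mid\mathcal F_k)-E(U\mid\mathcal F_{k-1})=E(U-U^{(k)}\mid\mathcal F_k).$$

Their orthogonality gives the covariance bound. For $\gamma\ge2$, the Burkholder and Minkowski inequalities give

$$\|\langle U\rangle\|_\gamma^2\le C\sum_k\|U-U^{(k)}\|_\gamma^2.$$

For the linear form, $\|U-U^{(k)}\|_q\le\sum_t|d_t|\theta_{t-k}(a)$, and Young's convolution inequality proves the first bound in (9). For the bilinear form,

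$$U-U^{(k)}=\sum_t(a_t-a_t^{(k)})\sum_{t'}d_{tt'}b_{t'}+\sum_{t'}(b_{t'}-b_{t'}^{(k)})\sum_td_{tt'}a_t^{(k)}.$$

By Hölder's inequality and the first bound, its $L^{q/2}$ norm is at most

$$C\Theta(b)\sum_t\theta_{t-k}(a)|d_{t\cdot}|_2+C\Theta(a)\sum_{t'}\theta_{t'-k}(b)|d_{\cdot t'}|_2.$$

Young's inequality again completes the proof. ∎

We record the consequences that will be used. First,

$$\Big\|\sum_td_t\langle(fa)_tb_t\rangle\Big\|_{q/2}\le C\Theta(a)\Theta(b)|d|_2|f|_2.\tag{10}$$

Next, let $a,b$ be coordinates of $w$, let $J$ be a finite set of dates, and let $P$ be a nonrandom orthogonal projection on $\mathbb R^J$ of rank at most $p+1$. The matrix that maps $a$ to $((fa)_t)_{t\in J}$ has operator norm at most $|f|_1$ and Frobenius norm $|f|_2\sqrt{\#J}$. Lemma 1 therefore gives

$$\begin{gathered}\Big\|\sum_{t\in J}\langle(fa)_t(gb)_t\rangle\Big\|_2\le C|f|_1|g|_2\sqrt{\#J},\\ |E(fa)_t(gb)_t|\le C|f|_1|g|_\infty,\qquad E\big|P\,((fa)_t)_{t\in J}\big|^2\le C|f|_1^2.\end{gathered}\tag{11}$$

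Finally, D1 and Lemma 1 make the autocovariances of $w$ uniformly summable, so the spectral densities are equicontinuous. By D2, the spectral density of $v$ is at least $C^{-1}I$ on a fixed interval $[0,\nu_0]$, with $0<\nu_0<1$. Hence, for filters $f^i$ with transfer functions $\hat f^i$,

$$\operatorname{Var}\Big(\sum_id_i(f^iv_i)_t\Big)\ge C^{-1}\sum_id_i^2\int_0^{\nu_0}|\hat f^i(\nu)|^2\,d\nu.\tag{12}$$

Let $\Xi=(\xi_{i,t-1})_{t\in\mathcal I,\,i\le p}$, and let $\Pi$ be the demeaning projection on $\mathbb R^{\mathcal I}$. Let $\mathcal D$ be the nonrandom space spanned by the constant vector and the vectors $(\rho_i^{t-1})_{t\in\mathcal I}$, $i\le p$. Solving (2) gives

$$x_{it}=\xi_{it}+\varphi_ih_i/c_i+g_i\rho_i^t,\qquad g_i=x_{i0}-\xi_{i0}-\varphi_ih_i/c_i=O_p(n).\tag{13}$$

**Lemma 2.** *Under D1–D2 the following hold.*

*(a) The eigenvalues of $\Sigma_n$ lie in $[C^{-1},C]$.*

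*(b) $|(X_S^\top X_S)^{-1}|=O_p(n^{-2})$.*

*(c) Let $H=\operatorname{diag}(K_F^{-1},(X_S^\top X_S)^{-1/2})$. Then $XH=\Xi H+D$, where the columns of $D$ lie in $\mathcal D$, $|D_F|=o_p(1)$ and $|D_S|=O_p(1)$. Moreover,*
$$HX^\top XH=\operatorname{diag}(\Sigma_n,I)+o_p(1).$$

*(d) For every $i$, both $\hat h_i/h_i$ and $h_i/\hat h_i$ are $O_p(1)$.*

*Proof.* (a) The filter $f_k=\rho_i^k$ satisfies $|f|_1\le Ch_i$, $|f|_2^2\le Ch_i$ and $|f|_\infty=1$. The upper bound follows from (9). On $[0,\nu_0/h_i]$ we have $|1-\rho_ie^{\mathrm i\nu}|\le C/h_i$, so (12) gives the lower bound.

(b) Fix $\epsilon\in(0,\frac12)$; the constants in this part do not depend on it. Put $L=\lfloor\epsilon N\rfloor$ and $J=\{t\in\mathcal I:t-L\in\mathcal I\}$. Let $\eta$ be the matrix with entries $\xi_{i,t-1}-\xi_{i,t-1-L}$, for $t\in J$ and $i\in S$.

Up to a time shift, the filter of column $i$ has coefficients $\rho_i^k$ for $k<L$ and $-(1-\rho_i^L)\rho_i^{k-L}$ for $k\ge L$. Thus $|f|_1\le2L$ and $|f|_2^2\le2L$. Its transfer function $(1-e^{\mathrm iL\nu})/(1-\rho_ie^{\mathrm i\nu})$ has modulus at least $L/C$ on $[\pi/(2L),\pi/L]$. Since $\#J\ge N/2$, (12) gives $E\eta^\top\eta\succeq C^{-1}NL\,I$.

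Let $P$ project onto the span of $(\rho_i^t)_{t\in J}$, $i\in S$. By (11),

$$E|\eta^\top\eta-E\eta^\top\eta|+E|P\eta|^2\le C(L^{3/2}N^{1/2}+L^2)\le C\sqrt\epsilon\,NL.$$

By Markov's inequality, $\eta^\top(I-P)\eta\succeq C^{-1}NL\,I$ with probability at least $1-C\sqrt\epsilon$.

For any vector $d$, the lag-$L$ differences of $X_Sd$ have norm at most $2|X_Sd|$. By (13), they equal $\eta d$ plus a vector in the range of $P$. Hence $4X_S^\top X_S\succeq\eta^\top(I-P)\eta$. As $\epsilon$ is arbitrary, (b) follows.

(c) By (11), the columns of $\Xi$ satisfy

$$\Xi_i^\top\Xi_k=N\,E\xi_{it}\xi_{kt}+O_p\big(h_i\sqrt{nh_k}\big),\qquad|E\xi_{it}\xi_{kt}|\le Ch_i,\qquad|P_{\mathcal D}\Xi_i|=O_p(h_i).\tag{14}$$

By (13), the columns of $X-\Xi$ lie in $\mathcal D$. For $i\in F$ and $t\in\mathcal I$, we have $|\rho_i|^{t-1}\le\exp\{-B/(Ch_i)\}$, which vanishes faster than any power of $n$. The $i$th column of $X-\Xi$ therefore has norm $|(I-\Pi)\Xi_i|+o_p(1)=O_p(h_i)$. This gives $|D_F|=o_p(1)$. Part (b) and $|\Xi_S|=O_p(n)$ give $|D_S|=O_p(1)$.

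The $FF$ block of $HX^\top XH$ is $\Sigma_n+o_p(1)$, by (14) and $N/n\to1$. The $SS$ block is $I$. The $FS$ block is

$$K_F^{-1}\Xi_F^\top\Xi_SH_{SS}+K_F^{-1}(P_{\mathcal D}\Xi_F)^\top D_S+o_p(1).$$

By (14), row $i$ of each of the first two terms is $O_p(\sqrt{h_i/n})=o_p(1)$.

(d) The filter of $\xi_{it}-\xi_{i,t-1}$ has $|f|_1\le C$ and $|\hat f(\nu)|\ge|1-e^{\mathrm i\nu}|/2$. By (11) and (12), its sum of squares over $\mathcal I$ lies in $[n/C,Cn]$ with probability tending to one.

For $i\in F$, the last term in (13) is negligible, and the numerator in (3) is $nh_i(\Sigma_{n,ii}+o_p(1))$. This proves the claim for $F$. For $i\in S$, we have $g_i(1-\rho_i)=O_p(1)$, so the denominator in (3) is $O_p(n)$. Part (b) gives $n/\hat h_i=O_p(1)$, and $\hat h_i\le n$ by definition. ∎

Define the block sums

$$U_j=B^{-1/2}\sum_{t\in\mathcal I_j}u_t,\qquad V_j=B^{-1/2}\sum_{t\in\mathcal I_j}v_t,\qquad Q_{ji}=(Bh_i)^{-1/2}\sum_{t\in\mathcal I_j}\langle\xi_{i,t-1}u_t\rangle\quad(i\in F),$$

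and stack them in a vector $Y_j$.

**Lemma 3.** *Under D1–D3 there are numbers $\epsilon_n\to0$ and, for each $n$, i.i.d. centred vectors $Y_j^\circ=(U_j^\circ,V_j^\circ,Q_j^\circ)$ with $\|Y_j^\circ\|_{q/2}\le C$, such that*

$$\Big\|\sum_jd_j(Y_j-Y_j^\circ)\Big\|_2\le\epsilon_n|d|_2\qquad\text{for all }d\in\mathbb R^G.\tag{15}$$

*The variances of $U_j^\circ$, $V_j^\circ$ and $Q_j^\circ$ differ by $o(1)$ from $\omega_u^2$, $\Omega_v$ and $\Psi_n$, respectively.*

*Proof.* Let $m=\lceil\log n\rceil$. Let $L=\lceil n^{\bar\alpha}\rceil$, where $\bar\alpha\in(0,1)$ exceeds $\alpha_i$ for all $i\in F$. Put $w_t^\circ=E(w_t\mid\varepsilon_{t-m},\dots,\varepsilon_t)$.

Telescoping over the omitted innovations gives $\|w_t-w_t^\circ\|_q\le\Theta_{m+1}$. By Jensen's inequality, the dependence coefficients of $w^\circ$ are at most $\theta_k$. Those of $w-w^\circ$ are therefore at most $2\min(\theta_k,\Theta_{m+1})$. Their sum is at most $2M\Theta_{m+1}+2\Theta_M$ for every $M$, so it tends to zero.

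Define $\xi_{it}^\circ=\sum_{k\in J_i}\rho_i^kv_{i,t-k}^\circ$, with $J_i=[0,m]$ for $i\in\mathcal C_1$ and $J_i=[4m,L]$ for $i\in\mathcal C_2$. In both cases,

$$h_i^{-1}\sum_{k\ge0,\ k\notin J_i}\rho_i^{2k}\to0.$$

Form $Y_j^\circ$ in the same way as $Y_j$, but use $w^\circ$ and $\xi^\circ$, and omit the first $L+m+1=o(B)$ dates of the block. Then $Y_j^\circ$ depends only on innovations dated in $\mathcal I_j$, so these vectors are i.i.d. The moment bound follows from (9) and (10).

To obtain (15), make the three changes one at a time: omit the dates, truncate the filters, and replace $w$ by $w^\circ$. By (9), (10) and the bounds just given, each change contributes $o(1)|d|_2$.

It remains to compute the variances. For $i\in\mathcal C_1$, the process $\xi_{i,t-1}u_t$ has $L^2$ dependence coefficients at most $C(\theta_k+\sum_{j<k}|\rho_i|^j\theta_{k-1-j})$. Its autocovariances are thus uniformly summable, as are those of $w$. Together with (15), this gives the stated variances of $U_j^\circ$, $V_j^\circ$ and the $\mathcal C_1$ part of $Q_j^\circ$.

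A $\mathcal C_1$ summand of $Q_j^\circ$ depends on $2m+2$ consecutive innovations. For $k\ge4m$, such a window cannot meet the windows of both $u_t^\circ$ and $v_{t-1-k}^\circ$. One of these two centred factors is then independent of the other factor and the summand jointly. Hence the $\mathcal C_1$ and $\mathcal C_2$ parts of $Q_j^\circ$ are uncorrelated.

For $i,k\in\mathcal C_2$, we have $E\xi_{i,t-1}^\circ u_t^\circ=0$ and

$$E[\xi_{i,t-1}^\circ u_t^\circ\,\xi_{k,t'-1}^\circ u_{t'}^\circ]=E[u_t^\circ u_{t'}^\circ]\;E[\xi_{i,t-1}^\circ\xi_{k,t'-1}^\circ].\tag{16}$$

Indeed, if $|t-t'|>m$, the later $u^\circ$ is independent of the other three factors and both sides vanish. If $|t-t'|\le m$, the pair of $u^\circ$ variables is independent of the pair of $\xi^\circ$ variables.

For $k\in\mathcal C_2$ and $|t-t'|\le m$, we have $\|\xi_{kt}-\xi_{kt'}\|_2\le Cm=o(\sqrt{h_k})$ and $\|\xi_{kt}^\circ-\xi_{kt}\|_2=o(\sqrt{h_k})$. The last factor in (16) is therefore $\sqrt{h_ih_k}(\Sigma_{n,ik}+o(1))$, uniformly over such pairs. Summing (16), and using the absolute summability of the autocovariances of $u^\circ$, gives

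$$\operatorname{Cov}(Q_{ji}^\circ,Q_{jk}^\circ)=\operatorname{Var}(U_j^\circ)\,\Sigma_{n,ik}+o(1).\qquad∎$$

By Lemma 2(a), Lemma 3, D2 and D3, the eigenvalues of $\Psi_n$ and $W_n$ stay away from zero and infinity.

Since $q/2>2$, Lyapunov's theorem and the weak law for i.i.d. arrays apply to the $Y_j^\circ$. By (15), their conclusions transfer to the $Y_j$. Thus sums $G^{-1/2}\sum_jd_jY_j$ with bounded nonrandom weights are jointly asymptotically normal, along any subsequence on which the covariances computed from $Y_j^\circ$ converge. Also,

$$G^{-1}\sum_jY_jY_j^\top=\operatorname{Var}(Y_1^\circ)+o_p(1).\tag{17}$$

**Lemma 4.** *Let $\vartheta_n=G^s\max_{i\notin\mathcal C_1}n^{1/2}h_i^{-1/2-s}$, with $\vartheta_n=0$ if every predictor is in $\mathcal C_1$. Under D1–D3 and E1,*

$$|K(\hat\beta-\beta)|=O_p(1+\vartheta_n).$$

*If E2 also holds, then $\vartheta_n\to0$, $K\hat\Gamma K=O_p(1)$, and*

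$$\begin{gathered}K_F(\hat\beta_F-\beta_F)=\Sigma_n^{-1}G^{-1/2}\sum_jQ_j+o_p(1),\\ K_F\hat\Gamma_{FF}K_F=W_n+o_p(1),\qquad\hat\omega^2=\omega_u^2+o_p(1).\end{gathered}$$

*Proof.* None of $\hat\beta-\beta$, $\hat\Gamma$ and $\hat\omega$ depends on $(\mu,\beta)$.

*Reduction to nonrandom lags.* Fix $\epsilon>0$. By Lemma 2(d), there is $C_\epsilon$ such that the following holds with probability at least $1-\epsilon$: $\hat\ell_i=0$ for $i\in\mathcal C_1$, and otherwise $\hat\ell_i$ is a power of two in $[h_i/(C_\epsilon G),C_\epsilon h_i/G]$. The number of such lag vectors is bounded in $n$. Each claim of the lemma is an $O_p$ or $o_p$ bound whose leading term does not involve the lags. By a union bound, it suffices to treat a nonrandom sequence of such lag vectors $\ell$.

*The instruments.* Let $\Xi^\dagger$ have entries $\xi_{i,t-1}^\dagger=\sum_{k<\ell_i}\rho_i^kv_{i,t-1-k}$. Its $i$th column has expected squared norm at most $Cn\ell_i$. Since $KH=\operatorname{diag}(I,O_p(1))$, it follows that $|\Xi^\dagger H|=o_p(1)$. Iterating (2) gives

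$$Z^*:=Z\operatorname{diag}(\rho_i^{\ell_i})=X-\Pi\Xi^\dagger,$$

with the convention $0^0=1$. The diagonal matrix is invertible, so replacing $Z$ by $Z^*$ changes neither $\hat\beta$ nor $\hat\Gamma$. By Lemma 2(c),

$$M_n:=HZ^{*\top}XH=\operatorname{diag}(\Sigma_n,I)+o_p(1),\qquad Z^*H=(\Xi-\Xi^\dagger)H+D^*.$$

Here $D^*=D+(I-\Pi)\Xi^\dagger H$ has columns in $\mathcal D$, with $|D_F^*|=o_p(1)$ and $|D_S^*|=O_p(1)$.

*The scores.* For an array $a=(a_j)_{j\le G}$, write $[a]=|\sum_ja_j|+(\sum_j|a_j|^2)^{1/2}$. Decompose

$$a_j:=H\sum_{t\in\mathcal I_j}Z_t^*u_t=HK\big(a_j^{(1)}-a_j^{(2)}+a_j^{(3)}\big)+a_j^{(4)},$$

where

$$a_{ji}^{(1)}=\frac{\sum_{t\in\mathcal I_j}\langle\xi_{i,t-1}u_t\rangle}{\sqrt{nh_i}},\qquad a_{ji}^{(2)}=\frac{\sum_{t\in\mathcal I_j}\langle\xi^\dagger_{i,t-1}u_t\rangle}{\sqrt{nh_i}},$$

$$a_{ji}^{(3)}=\frac{B}{\sqrt{nh_i}}\sum_{k\ge\ell_i}\rho_i^kE\,u_tv_{i,t-1-k},\qquad a_j^{(4)}=\sum_{t\in\mathcal I_j}D_t^*u_t.$$

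By (10), $[a^{(1)}]=O_p(1)$ and $[a^{(2)}]=O_p(G^{-1/2})$. The $\mathcal C_1$ coordinates of $a^{(3)}$ vanish by D3, and E1 then gives $[a^{(3)}]=O(\vartheta_n)$.

For the last term, expand the columns of $D^*$ in a nonrandom orthonormal basis of $\mathcal D$. For each basis vector $e$, (9) gives $[(\sum_{t\in\mathcal I_j}e_tu_t)_j]=O_p(1)$. Hence $[a^{(4)}]=O_p(1)$ and $[a_F^{(4)}]=o_p(1)$.

Now $H^{-1}(\hat\beta-\beta)=M_n^{-1}\sum_ja_j$, which proves the first claim. Under E2, $\vartheta_n\to0$ because $G=n^{o(1)}$. The $F$ coordinates of $a_j^{(1)}$ are $(B/n)^{1/2}Q_j$, and $GB/n\to1$. Therefore

$$[a]=O_p(1),\qquad[(a_{jF}-G^{-1/2}Q_j)_j]=o_p(1).\tag{18}$$

This gives the expansion of $\hat\beta_F$.

*The variance estimators.* Since $\hat u-u=-(I-\Pi)u-X(\hat\beta-\beta)$, we have $|\hat u-u|=O_p(1)$. Define $\hat a_j$ like $a_j$, with $\hat u$ in place of $u$. By the Cauchy–Schwarz inequality,

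$$\sum_j(\hat a_{ji}-a_{ji})^2\le|\hat u-u|^2\max_j\sum_{t\in\mathcal I_j}(Z^*H)_{ti}^2.$$

This is $O_p(1)$ for every $i$. For $i\in F$ it is $o_p(1)$, because the $i$th column of $Z^*H$ is within $o_p(1)$ of $\Xi_i/\sqrt{nh_i}$ in norm, and

$$E\max_j\Big(\frac1{nh_i}\sum_{t\in\mathcal I_j}\xi_{i,t-1}^2\Big)^2\le\frac{CGB^2}{n^2}\to0.$$

By (17) and (18), $\sum_j\hat a_j\hat a_j^\top$ is $O_p(1)$, with $FF$ block $\Psi_n+o_p(1)$. The claims about $\hat\Gamma$ follow from

$$\hat\Gamma=HM_n^{-1}\Big(\sum_j\hat a_j\hat a_j^\top\Big)(M_n^{-1})^\top H.$$

Finally, $|\hat\omega-(G^{-1}\sum_jU_j^2)^{1/2}|\le G^{-1/2}|\hat u-u|=o_p(1)$, and (17) applies. ∎

### Proofs of the propositions

**PROOF OF PROPOSITION 1.** (a) For the moment let $\beta$ be arbitrary. Put $\bar K=\operatorname{diag}(K_F,\tau_n^{-1}I)$ and $\bar W_n=\operatorname{diag}(W_n,I)$. Then $\bar KK^{-1}=\operatorname{diag}(I,\kappa_n^{-1}I)$. Since $\kappa_n=n^{o(1)}$, we also have $\tau_n\bar K\to\operatorname{diag}(0,I)$. Lemma 4 gives

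$$\bar K(\tilde\beta-\beta)=\begin{pmatrix}\Sigma_n^{-1}G^{-1/2}\sum_jQ_j\\ \zeta_S\end{pmatrix}+o_p(1),\qquad\bar K(\hat\Gamma+\tau_n^2I)\bar K=\bar W_n+o_p(1).$$

By Lemma 3 and the independence of $\zeta$ from the data,

$$z_n:=\bar W_n^{-1/2}\bar K(\tilde\beta-\beta)\xrightarrow{d}N(0,I_p).$$

The nonrandom matrix $A_n=(R\Gamma_nR^\top)^{-1/2}R\bar K^{-1}\bar W_n^{1/2}$ satisfies $A_nA_n^\top=I_r$. Passing to subsequences along which $A_n$ converges shows that $A_nz_n\xrightarrow{d}N(0,I_r)$. With $\delta_n=(R\Gamma_nR^\top)^{-1/2}R\beta$,

$$\mathcal T_n=(A_nz_n+\delta_n)^\top\{I_r+o_p(1)\}^{-1}(A_nz_n+\delta_n).\tag{19}$$

Under the null hypothesis $\delta_n=0$, which proves (a).

(b) By Lemma 2(d), $\hat F=F$ with probability tending to one. For $1\le k,k'<G$,

$$\sum_j\phi_{kj}=0,\qquad G^{-1}\sum_j\phi_{kj}\phi_{k'j}=1\{k=k'\}.$$

When $\beta=0$, we therefore have $\tilde y_k=G^{-1/2}\sum_j\phi_{kj}U_j$. Computed from the $Y_j^\circ$, the covariance of this sum with $G^{-1/2}\sum_jQ_j$ is

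$$G^{-1}\sum_j\phi_{kj}\operatorname{Cov}(U_1^\circ,Q_1^\circ)=0.$$

By Lemma 3, the vector formed by $\Psi_n^{-1/2}G^{-1/2}\sum_jQ_j$ and $(\tilde y_k/\omega_u)_{k\le\#S}$ tends to $N(0,I_p)$. By Lemma 4, $\mathcal T_n^0$ is its squared norm plus $o_p(1)$. ∎

**PROOF OF PROPOSITION 2.** Equation (19) holds for every sequence $\beta$, and $|\delta_n|^2=\lambda_n$. Both statements follow. ∎

**PROOF OF PROPOSITION 3.** (a) By passing to subsequences, it suffices to treat two cases. If $|K_F\beta_F|\to\infty$, the first term of (6) diverges by Lemma 4.

Otherwise $|K_F\beta_F|$ is bounded and $\sigma_n:=n|\beta_S|\to\infty$. Put $d=\beta_S/|\beta_S|$. Let $\Phi\in\mathbb R^{\mathcal I}$ be the unit vector equal to $N^{-1/2}\phi_{1j}$ on $\mathcal I_j$. Then

$$\tilde y_1=\Phi^\top u+\Phi^\top X_F\beta_F+\Phi^\top X_S\beta_S,$$

and the first two terms are $O_p(1)$. By (2), $x_{it}$ is a nonrandom number plus $\sum_{t'=1}^t\rho_i^{t-t'}v_{it'}$. Hence $\tilde y_1=\sigma_n(m_n+\mathcal L_n)+O_p(1)$, where $m_n$ is nonrandom and

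$$\mathcal L_n=\frac1n\sum_{i\in S}d_i\sum_{t'=1}^nv_{it'}\sum_{t\in\mathcal I,\ t>t'}\Phi_t\rho_i^{t-1-t'}.$$

Uniformly in $t'$, the innermost sum equals $\sqrt n\{\psi_i(t'/n)+o(1)\}$, where

$$\psi_i(z)=\sqrt2\int_z^1\cos(\pi z')e^{-c_i(z'-z)}\,dz'.$$

This function is continuous and not identically zero. By (9),

$$\mathcal L_n=G^{-1/2}\sum_j\sum_{i\in S}d_i\psi_i(j/G)V_{ji}+o_p(1).$$

By Lemma 3 and D2, every subsequence has a further subsequence along which $\mathcal L_n$ has a normal limit with variance at least $\Lambda^{-1}\min_{i\in S}\int_0^1\psi_i^2>0$. Consequently

$$\lim_{\epsilon\downarrow0}\limsup_n\sup_{z\in\mathbb R}P(|\mathcal L_n+z|\le\epsilon)=0.$$

Thus $|\tilde y_1|\to\infty$ in probability. Since $\hat\omega=O_p(1)$, the second term of (6) diverges.

(b) The law of the predictors does not depend on $\beta$. The Kullback–Leibler divergence of the null law from the alternative law is

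$$\mathrm{KL}=\tfrac12\sum_tE(\beta^\top x_{t-1})^2\le C|K\beta|^2.\tag{20}$$

If a test accepts with probability $\gamma_0$ under the null and $\gamma_1$ under the alternative, the data processing inequality gives $\gamma_0\log(1/\gamma_1)\le\mathrm{KL}+\log2$. So $\gamma_1\to0$ forces $\gamma_0\to0$. ∎

**PROOF OF PROPOSITION 4.** (a) If $\alpha>1/(1+2s)$, then $\beta_n^\star=(nh)^{-1/2}$, and the claim follows from (20) and Pinsker's inequality.

Suppose $\alpha\le1/(1+2s)$, so that $\beta_n^\star=h^{-1-s}$, and let $|\beta|\le ah^{-1-s}$. Take $\varepsilon_t=(e_t,v_t)$ i.i.d. $N(0,I_2)$. Let $P_\beta$ be the error law given by

$$u_t=e_t+\beta\xi_{t-1}.$$

Its coefficient $\theta_0$ is that of $P_0$, and it has $\omega_u^2\ge1$ and $\Omega_v=1$. For $k\ge1$, both $\theta_k$ and $|Eu_tv_{t-k}|$ are at most $C|\beta|\rho^{k-1}$. For $m\ge1$,

$$\sum_{k\ge m}|\beta|\rho^{k-1}\le Cah^{-s}e^{-cm/h}\le Cam^{-s},$$

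because $z^se^{-cz}$ is bounded on $(0,\infty)$. Hence $P_\beta\in\mathcal P_s$ when $a\le a_0$, for a sufficiently small $a_0$.

Under slope $\beta$ and error law $P_0$, we have $y_t=\beta x_{t-1}+e_t$. Since $\xi_t=x_t+\rho^t\xi_0$, under slope zero and error law $P_\beta$ we have

$$y_t=\beta x_{t-1}+e_t+\beta\rho^{t-1}\xi_0.$$

Condition on $(v_t)_{t\in\mathbb Z}$, which has the same law in both cases. The divergence between the two laws of the observations is then seen to be at most

$$\tfrac12\beta^2E\xi_0^2\sum_{t\ge1}\rho^{2(t-1)}\le C\beta^2h^2\le Ca^2h^{-2s}\to0.$$

By Pinsker's inequality, $\pi_n(\beta,P_0)\le\pi_n(0,P_\beta)+o(1)$, uniformly over such $\beta$.

(b) Lemma 4 holds along every sequence of laws in $\mathcal P_s$, and $(nh)^{-1/2}(1+\vartheta_n)\le2G^s\beta_n^\star$. This proves the uniform rate. If $G^s=o(L_n)$, then $|\hat\beta-\beta|<L_n\beta_n^\star/2$ with probability tending to one uniformly, which proves the claim about the test. ∎

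**PROOF OF PROPOSITION 5.** Here sums run over $t=1,\dots,n$. Let $\check x_t$ be the demeaned value of $x_{t-1}$. Since $x_t=\xi_t-\rho^t\xi_0$, (11) shows that $\check x$ differs from $(\xi_{t-1})$ by a vector of norm $O_p(h)$ lying in a nonrandom plane. Also $E\xi_{t-1}u_t=1$. For every $\alpha\in(0,1)$, (9)–(11) therefore give

$$\sum\check x_tu_t=n(1+o_p(1)),\qquad\sum\check x_t^2=\frac{nh}{2c}(1+o_p(1)).$$

Thus the least squares slope is $O_p(1/h)$, and

$$\Delta_n:=\sum\hat u_{0t}^2-\sum\hat u_{1t}^2=2c\,n^{1-\alpha}(1+o_p(1)).$$

Because $\sum\check x_t^4=O_p(nh^2)$, both $\sum\hat u_{0t}^4$ and $\sum\hat u_{1t}^4$ are $O_p(n)$. It follows that $s_d=O_p(1)$.

Next, $\varpi_t-1=(1-2\bar b)(b_t-\bar b)/\{2\bar b(1-\bar b)\}$. Writing $\hat\sigma_0^2=n^{-1}\sum\hat u_{0t}^2$, we obtain

$$\sqrt n\,\bar d=\frac{1-2\bar b}{2\bar b(1-\bar b)}\cdot\frac1{\sqrt n}\sum(b_t-p_0)(\hat u_{0t}^2-\hat\sigma_0^2)+\frac{\Delta_n}{\sqrt n}.$$

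Given the data, the normalized sum has mean zero and variance $O_p(1)$, so the first term is $O_p(1)$. The second term diverges when $\alpha<1/2$. Hence $\mathcal S_n\to\infty$ in probability, and so does $\mathcal S_M$. ∎

## References

Breitung, J., and Demetrescu, M. (2015), "Instrumental variable and variable addition based inference in predictive regressions," *Journal of Econometrics*, 187, 358–375.

Carlstein, E. (1986), "The use of subseries values for estimating the variance of a general statistic from a stationary sequence," *Annals of Statistics*, 14, 1171–1179.

Corradi, V., and Swanson, N. R. (2006), "The effect of data transformation on common cycle, cointegration, and unit root tests: Monte Carlo results and a simple test," *Journal of Econometrics*, 132, 195–229.

Faust, J. (1996), "Near observational equivalence and theoretical size problems with unit root tests," *Econometric Theory*, 12, 724–731.

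Hall, A. (1989), "Testing for a unit root in the presence of moving average errors," *Biometrika*, 76, 49–56.

Harris, D., McCabe, B., and Leybourne, S. (2002), "Stochastic cointegration: estimation and inference," *Journal of Econometrics*, 111, 363–384.

Holberg, C., and Ditlevsen, S. (2023), "Uniform inference for cointegrated vector autoregressive processes," arXiv:2306.03632.

Kasparis, I. (2026), "Conventional inference under nonstationary heavy tailed fractional processes & arrays," arXiv:2610.25237.

Kostakis, A., Magdalinos, T., and Stamatogiannis, M. P. (2015), "Robust econometric inference for stock return predictability," *Review of Financial Studies*, 28, 1506–1553.

Liu, W., and Wu, W. B. (2010), "Asymptotics of spectral density estimates," *Econometric Theory*, 26, 1218–1245.

Magdalinos, T., and Petrova, K. (2025), "Uniform inference with general autoregressive processes," Federal Reserve Bank of New York Staff Report 1151.

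Magdalinos, T., and Phillips, P. C. B. (2009), "Limit theory for cointegrated systems with moderately integrated and moderately explosive regressors," *Econometric Theory*, 25, 482–526.

Müller, U. K., and Watson, M. W. (2013), "Low-frequency robust cointegration testing," *Journal of Econometrics*, 174, 66–81.

Phillips, P. C. B., and Magdalinos, T. (2009), "Econometric inference in the vicinity of unity," CoFie Working Paper 7, Singapore Management University.

Pitarakis, J.-Y. (2025), "Serial-dependence and persistence robust inference in predictive regressions," arXiv:2502.00475.

Wu, W. B. (2005), "Nonlinear system theory: another look at dependence," *Proceedings of the National Academy of Sciences*, 102, 14150–14154.

Yang, B., Long, W., Peng, L., and Cai, Z. (2020), "Testing the predictability of U.S. housing price index returns based on an IVX-AR model," *Journal of the American Statistical Association*, 115, 1598–1619.
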